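# What Burn-in Does Not Erase: A Universal Square-Root Law for the Memory of SGD in Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much constant-stepsize stochastic gradient descent (SGD) remembers of its initialization after $s$ burn-in steps. Zhao, Li and Gu (2026) showed that gradient noise moves initial error from fast to slow eigendirections, where it still contributes to the risk of the tail average. We ask whether this makes the initialization *detectable*, and answer the question for Gaussian linear regression with any trace-class covariance $H$ of infinite rank.

For two initializations there is a dichotomy. If $\|w_0-w_0'\|_{H^{-1}}=\infty$, the laws of the iterates are mutually singular forever. Otherwise their total variation distance is $(|\mathcal E(w_0)-\mathcal E(w_0')|+o(1))/\sqrt{2\pi Vs}$, where $\mathcal E(w)\approx\|w-w^*\|^2/(2\gamma)$ and $V\approx2\sigma^4$ for stepsize $\gamma$ and noise variance $\sigma^2$. The rate does not depend on the spectrum, and it applies even when the initial error lies in the top eigendirection. We obtain it from a first-order expansion of the likelihood ratio, which shows that the cumulative training loss is asymptotically sufficient.

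The tail average obeys the same rate, with upper and lower constants within a factor $\sqrt{6/5}$ when half of the run is averaged. Finally, the memory is invisible in the leading $d$ coordinates when $d\ll s$, is fully visible when $d\gg s$, and is absent from the additive-noise approximation of SGD.

## 1 Introduction

Tail averaging discards the first $s$ iterates of SGD and averages the next $N$:

$$
\bar w_{s:s+N}=\frac1N\sum_{t=s}^{s+N-1}w_t,\qquad w_t=w_{t-1}+\gamma\,(y_t-\langle w_{t-1},x_t\rangle)\,x_t .
$$

The purpose of the burn-in is to remove the influence of $w_0$. In a fixed finite dimension it does so exponentially fast, both in risk (Jain et al., 2018) and in distribution (Dieuleveut et al., 2020; Yu et al., 2021; Merad and Gaïffas, 2023).

The overparameterized case is different. Sharpening Zou et al. (2021), Zhao, Li and Gu (2026) showed that for $s\asymp N$ the excess risk contains the term

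$$
\gamma\sum_{i\le k^*}(w_0-w^*)_i^2\cdot\sum_{i>k^*}\lambda_i^2,\qquad k^*=\max\{k:\lambda_k\ge(\gamma N)^{-1}\},\tag{1.1}
$$

where $\lambda_i$ are the eigenvalues of the covariance $H$. While SGD corrects an error in the fast directions, its noise deposits some of that error in slow directions, and the burn-in does not clear it.

The term (1.1) measures the damage to prediction. It is $o(1/s)$, and its size depends on the spectrum. It leaves open a more basic question about burn-in:

> *After $s$ burn-in steps, how well can one tell where SGD started, and which feature of the starting point can be detected?*

We show that in infinite dimension, whenever $\|w_0-w_0'\|_{H^{-1}}<\infty$,

$$
\mathrm{TV}\big(\mathrm{Law}(w_s),\mathrm{Law}(w_s')\big)=\frac{|\mathcal E(w_0)-\mathcal E(w_0')|+o(1)}{\sqrt{2\pi Vs}} .\tag{1.2}
$$

Here $\mathcal E$ is an explicit quadratic form close to $\|w-w^*\|^2/(2\gamma)$, and $V$ is close to $2\sigma^4$. To leading order, SGD forgets the direction of its initial error and remembers its size.

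**Why the Rate Is Universal.** Two facts lie behind (1.2).

1. *The slow directions record the training loss.* In a direction that has not yet contracted, the displacement has variance about $\gamma^2\lambda_iS_s$, where $S_s$ is the sum of all squared training residuals. Averaging over many such directions recovers $S_s$ from $w_s$, however small the $\lambda_i$ are. The initial error adds $\mathcal E(w_0)$ to the mean of $S_s$, and this shift is hidden only by fluctuations of size $\sqrt{Vs}$.
2. *Nothing else matters at this order.* This is the harder half. The iterate has infinitely many dependent coordinates, and a growing number of them are partly contracted. A finite trace forces that number to be $o(s)$, and we show that their joint contribution is $o(s^{-1/2})$.

**Main Contributions.**

- **Exact Forgetting Law.** Theorem 4.1 gives the dichotomy, the expansion of the likelihood ratio, and (1.2). It assumes no decay rate or regularity of the eigenvalues beyond a finite trace.
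- **Matching Bounds for Tail Averaging.** Theorem 4.2 gives the same rate for $\bar w_{s:s+N}$. Corollary 4.3 gives the burn-in length needed for $\varepsilon$-indistinguishability, which is quartic in $\|w_0-w^*\|$ and quadratic in $1/\varepsilon$.
- **Separations.** Proposition 4.4 shows that the memory becomes visible when the number of coordinates exceeds the number of steps. Proposition 4.5 shows that modelling gradient noise as additive misses the effect.

**Notation.** We write $H=\sum_i\lambda_iv_iv_i^\top$ on a separable Hilbert space $\mathcal H$, and $h_i=\langle v_i,h\rangle$. We put $\|h\|_H^2=\sum_i\lambda_ih_i^2$ and $\|h\|_{H^{-1}}^2=\sum_ih_i^2/\lambda_i\in[0,\infty]$. An operator $R$ that is diagonal in this basis has entries $R_i$, and $\partial_i$ is the derivative along $v_i$. For a random variable, $\|X\|_p$ is its $L^p$ norm. We use $\mathrm{TV}(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$ and $a\wedge b=\min\{a,b\}$. Limits are taken with the problem and the stepsize fixed.

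## 2 Related Work

**Risk Bounds for SGD in Linear Regression.** Zou et al. (2021) gave dimension-free bounds for averaged SGD. The closest work is Zhao, Li and Gu (2026), whose head-to-tail transfer (1.1) prompted our question. In noiseless regression, Berthier et al. (2020) had shown that the regularity of the features limits the rate even for a smooth target. These results concern second moments, which do not determine total variation. Our moment estimates are $L^p$ versions of the Volterra recursions used by Paquette et al. (2021) and Zhao, Li and Gu (2026), and we borrow the latter's splitting of a convolution at its midpoint.

**SGD as a Markov Chain.** In finite dimension, Dieuleveut et al. (2020) proved geometric convergence in Wasserstein distance. Yu et al. (2021) and Merad and Gaïffas (2023) proved geometric ergodicity in total variation from drift and minorization conditions. Our result shows that such rates cannot extend to trace-class covariances of infinite rank. We know of no earlier total variation rate for SGD in that setting. Privacy amplification by iteration (Feldman et al., 2018; Altschuler and Talwar, 2022) also quantifies forgetting, but relies on injected additive noise. Das et al. (2026) study empirically how long deep networks remember their initialization scale.

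**Integration by Parts.** Converting a derivative of a Markov semigroup into a martingale weight is due to Bismut (1984) and Elworthy and Li (1994). Hairer and Mattingly (2006) combine this conversion with contraction in infinite dimension. We use both ideas, as well as martingale approximation in the manner of Gordin (1969). Recovering the scale of an infinite-dimensional Gaussian from one sample is classical (see Bogachev, 1998). The new step is to treat the transferred error as a *second-order* perturbation and reduce it to one scalar.

## 3 Problem Setup and Preliminaries

### 3.1 Tail-Averaged Stochastic Gradient Descent

Let $r_t=y_t-\langle w_{t-1},x_t\rangle$ be the training residual. Then

$$
\bar w_{s:s+N}=w_0+\gamma\sum_{t=1}^{s+N-1}q_tr_tx_t,\qquad q_t=1\wedge\frac{s+N-t}{N}.\tag{3.1}
$$

The case $N=1$ is the iterate $w_s$. We write $\mu_s$ and $\bar\mu_{s,N}$ for the laws of $w_s$ and $\bar w_{s:s+N}$ started from $w_0$. Primes refer to the start $w_0'$.

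### 3.2 Model Assumptions

**Assumption 3.1 (Gaussian Model).** The samples are i.i.d., with $x_t\sim\mathcal N(0,H)$ and $y_t=\langle w^*,x_t\rangle+\xi_t$. The noise $\xi_t\sim\mathcal N(0,\sigma^2)$ is independent of $x_t$, and $\sigma>0$. The space $\mathcal H$ is infinite-dimensional, $\lambda_1\ge\lambda_2\ge\dots>0$, and $\operatorname{tr}H<\infty$.

**Assumption 3.2 (Stepsize).** We have $0<\gamma\operatorname{tr}H\le c_0$, where $c_0\le1/4$ is an absolute constant fixed in Lemma A.1.

Both assumptions are in force throughout.

### 3.3 Cumulative Training Loss and Initial Energy

Let $S_t=\sum_{u=1}^tr_u^2$. The variables $z_{t,i}=x_{t,i}/\sqrt{\lambda_i}$ are i.i.d. standard Gaussians, so $d^{-1}\sum_{i\le d}z_{t,i}z_{u,i}\to\mathbf 1\{t=u\}$ almost surely. Define

$$
\mathsf S(w)=\limsup_{d\to\infty}\frac1d\sum_{i\le d}\frac{(w-w_0)_i^2}{\gamma^2\lambda_i}.
$$

By (3.1), almost surely,

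$$
\mathsf S(w_s)=S_s,\qquad \mathsf S(\bar w_{s:s+N})=\sum_tq_t^2r_t^2.\tag{3.2}
$$

The same function $\mathsf S$ works for every start $w_0'$ with $\|w_0'-w_0\|_{H^{-1}}<\infty$.

Define the *initial energy* $\mathcal E$ and the *loss variance* $V$ by

$$
\mathcal E(w)=\frac1{2\gamma(1-\rho)}\sum_i\frac{(w-w^*)_i^2}{1-\gamma\lambda_i},\qquad \rho=\sum_i\frac{\gamma\lambda_i}{2(1-\gamma\lambda_i)},\qquad V=\lim_{t\to\infty}\frac{\operatorname{Var}S_t}t .
$$

By Lemma A.2, $\mathcal E(w_0)$ is the total expected increase in $S_t$, as $t\to\infty$, caused by starting at $w_0$ instead of $w^*$. The same lemma shows that $V$ exists, does not depend on $w_0$, and satisfies

$$
2\sigma^4\le V\le2\sigma^4(1+C\gamma\operatorname{tr}H)\tag{3.3}
$$

for an absolute constant $C$.

## 4 Main Results

### 4.1 The Exact Forgetting Law

**Theorem 4.1 (Dichotomy and Exact Rate).** Let $w_0,w_0'\in\mathcal H$.

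1. If $\|w_0-w_0'\|_{H^{-1}}=\infty$, then $\bar\mu_{s,N}$ and $\bar\mu'_{s,N}$ are mutually singular for all $s,N\ge1$.
2. If $\|w_0-w_0'\|_{H^{-1}}<\infty$, then they are equivalent for all $s,N\ge1$. For the run started at $w_0$,

$$
\frac{d\mu_s'}{d\mu_s}(w_s)=1+\frac{\mathcal E(w_0')-\mathcal E(w_0)}{Vs}\,(S_s-\mathbb ES_s)+o(s^{-1/2})\quad\text{in }L^1.\tag{4.1}
$$

Consequently, in the second case,

$$
\lim_{s\to\infty}\sqrt s\;\mathrm{TV}(\mu_s,\mu_s')=\frac{|\mathcal E(w_0)-\mathcal E(w_0')|}{\sqrt{2\pi V}}.\tag{4.2}
$$

By the Markov property, $\mathrm{TV}(\mu_s,\mu_s')$ is also the distance between the laws of the whole trajectories after burn-in. Averaging the trajectory hides at most a constant fraction of it.

**Theorem 4.2 (Tail Averaging).** Suppose $\|w_0-w_0'\|_{H^{-1}}<\infty$. If $s\to\infty$ with $1\le N=O(s)$, then

$$
\frac{|\mathcal E(w_0)-\mathcal E(w_0')|-o(1)}{\sqrt{2\pi V(s+N/5)}}\le\mathrm{TV}(\bar\mu_{s,N},\bar\mu'_{s,N})\le\frac{|\mathcal E(w_0)-\mathcal E(w_0')|+o(1)}{\sqrt{2\pi Vs}}.
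$$

**Interpretation of the Bounds.**

- *No intermediate rates.* However slowly the drift $(I-\gamma H)^s(w_0-w_0')$ decays, the distance is either always $1$ or $O(s^{-1/2})$.
- *One statistic suffices.* By (4.1), thresholding $\mathsf S(w_s)$ is an asymptotically optimal test.
- *Only the energy is remembered.* In the second case, two starts of equal energy are at distance $o(s^{-1/2})$. An example is the pair $w^*\pm v_1$.

### 4.2 Burn-in Length and Comparison with Prior Work

**Corollary 4.3 (Burn-in Length).** Let $w_0'=w^*$ and $0<\|w_0-w^*\|_{H^{-1}}<\infty$. Let $s(\varepsilon)$ be the least $s$ with $\mathrm{TV}(\mu_s,\mu_s')\le\varepsilon$. Then

$$
\lim_{\varepsilon\to0}\varepsilon^2s(\varepsilon)=\frac{\mathcal E(w_0)^2}{2\pi V}=\big(1+O(\gamma\operatorname{tr}H)\big)\,\frac{\|w_0-w^*\|^4}{16\pi\gamma^2\sigma^4},
$$

with an absolute implied constant.

**Table 1.** Effect of the initial error $w_0-w^*=Rv_1$, relative to starting at $w^*$, when $s\asymp N$.

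| Quantity | Source | Order |
|---|---|---|
| Deterministic drift | Zou et al. (2021) | exponentially small |
| Risk transferred to slow modes | Zhao, Li and Gu (2026) | $\gamma R^2\sum_{i>k^*}\lambda_i^2=o(1/s)$ |
| TV in fixed finite dimension | Yu et al. (2021); Merad and Gaïffas (2023) | exponentially small |
| TV with additive noise | Proposition 4.5 | exponentially small |
| **TV in infinite dimension** | **Theorems 4.1 and 4.2** | $R^2/(\gamma\sigma^2\sqrt s)$ |

### 4.3 Separations

The function $\mathsf S$ reads infinitely many coordinates. The next result shows how many are needed.

**Proposition 4.4 (Dimension Threshold).** Suppose $w_0-w^*$ and $w_0'-w^*$ have finitely many nonzero coordinates. Let $\mathrm{TV}_{s,d}$ be the distance between the laws of the first $d=d(s)$ coordinates of $w_s$ and $w_s'$.

1. If $d/s\to0$, then $\sqrt s\,\mathrm{TV}_{s,d}\to0$.
2. If $d/s\to\infty$, then $\sqrt s\,\mathrm{TV}_{s,d}$ converges to the limit in (4.2).
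3. If $s^3\sum_{i>d}\lambda_i^2\to0$, both statements also hold for SGD run on the $d$-dimensional problem with covariance $\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ and noise variance $\sigma^2$.

The law (4.2) therefore holds along finite-dimensional problems too. It is enough that $d\ge s^3$ for a general spectrum, and that $d/s\to\infty$ when $\lambda_i=O(i^{-2})$.

**Proposition 4.5 (Additive Noise Forgets Faster).** Replace SGD by $w_t=w_{t-1}-\gamma H(w_{t-1}-w^*)+\gamma\sigma x_t$. If $\|w_0-w_0'\|_{H^{-1}}<\infty$, the total variation distance at time $s$ is $o(s^{-1/2})$. It is exponentially small if $w_0-w_0'$ has finitely many nonzero coordinates.

## 5 Overview of Proof Techniques

Replacing $x_t$, $\xi_t$ and $w_t-w^*$ by $\sqrt\gamma\,x_t$, $\xi_t/\sigma$ and $(w_t-w^*)/(\sigma\sqrt\gamma)$, **we assume from now on that $\gamma=\sigma=1$**. With $\eta_t=w_t-w^*$ and $G_i=1-\lambda_i$,

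$$
\eta_t=\eta_{t-1}+r_tx_t,\qquad r_t=\xi_t-\langle\eta_{t-1},x_t\rangle .
$$

The energy is $\mathcal E(w_0)=\langle Q\eta_0,\eta_0\rangle$, where $Q=\frac1{2(1-\rho)}(I-H)^{-1}$. We extend the data to all $t\in\mathbb Z$, and let $\mathcal F_t$ be generated by the data up to time $t$.

Let $P$ be the transition operator of $\eta_t$. It preserves the class $\mathcal C$ of bounded functions with bounded Fréchet derivatives of all orders. Let $\mathcal C_1=\{f\in\mathcal C:|f|\le1\}$. The variation norm of a finite signed measure on $\mathcal H$ is the supremum of its integrals over $\mathcal C_1$.

Our goal is to estimate the derivative of $P^sf$ uniformly over $f\in\mathcal C_1$. The obstacle is the transfer itself. After one step, the derivative of the iterate in $\eta_0$ contains a multiple of $x_1$, and $\|x_1\|_{H^{-1}}=\infty$. It therefore cannot be absorbed by shifting the later Gaussian features.

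### 5.1 The Transfer as a Second-Order Perturbation

Let $\kappa=(\kappa_i)$ be nonnegative and summable. A *$\kappa$-perturbation at time $t_0\ge0$* is an $\mathcal F_{t_0}$-measurable triple $(\dot\eta_{t_0},c_{t_0},b_{t_0})\in\mathcal H\times\mathcal H\times\mathbb R$ with the following properties. For all $i$ and $F\in\mathcal C$,

$$
\mathbb E[\dot\eta_{t_0,i}F(\eta_{t_0})]=\mathbb E[c_{t_0,i}F(\eta_{t_0})+\lambda_ib_{t_0}\partial_iF(\eta_{t_0})].\tag{5.1}
$$

For all $i$ and all bounded diagonal $R$,

$$
\|\dot\eta_{t_0,i}\|_4^2\le\kappa_i,\quad \|c_{t_0,i}\|_2^2\le\lambda_i\kappa_i,\quad \|b_{t_0}\|_2^2\le\sum_l\kappa_l,\quad \|\langle R\eta_{t_0},\dot\eta_{t_0}\rangle\|_2^2\le\sum_l\kappa_lR_l^2.\tag{5.2}
$$

The main example is a change of initialization. If $\|\Delta\|_{H^{-1}}<\infty$, then $(\Delta,\Delta,0)$ is a perturbation at time $0$, with $\kappa_i=(1+\|\eta_0\|^2)\Delta_i^2/\lambda_i$.

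For $t>t_0$ we propagate the perturbation by differentiating SGD:

$$
\dot r_t=-\langle\dot\eta_{t-1},x_t\rangle,\qquad \dot\eta_t=\dot\eta_{t-1}+\dot r_tx_t,\qquad b_t=b_{t-1}+r_t\dot r_t .
$$

In the main example, $2b_t$ is the derivative of $S_t$.

**Lemma 5.1 (Exact Transfer Identity).** Set $b_{t_0,i}=b_{t_0}$ and, for $t>t_0$,

$$
b_{t,i}=G_ib_{t-1,i}+r_t\dot r_t,\qquad c_{t,i}=G_ic_{t-1,i}-\lambda_i\xi_t\big(\dot r_t\eta_{t-1,i}+G_ib_{t-1,i}x_{t,i}\big).
$$

Then for all $t\ge t_0$, all $i$ and all $F\in\mathcal C$,

$$
\mathbb E[\dot\eta_{t,i}F(\eta_t)]=\mathbb E[c_{t,i}F(\eta_t)+\lambda_ib_{t,i}\partial_iF(\eta_t)].
$$

*Proof.* Throughout, $F$ and its derivatives are evaluated at $\eta_t$. We have

$$
\partial_{\xi_t}F=\langle x_t,\nabla F\rangle,\qquad \partial_{x_{t,i}}F=r_t\partial_iF-\eta_{t-1,i}\,\partial_{\xi_t}F.
$$

Let $a$ be a polynomial in $(x_t,\xi_t)$ with $\mathcal F_{t-1}$-measurable coefficients. Conditionally on $\mathcal F_{t-1}$, Gaussian integration by parts in $x_{t,i}$ and then in $\xi_t$ gives

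$$
\mathbb E[a\,x_{t,i}F]=\lambda_i\,\mathbb E\Big[\big(\partial_{x_{t,i}}a-\eta_{t-1,i}(a\xi_t-\partial_{\xi_t}a)\big)F+a\,r_t\,\partial_iF\Big].\tag{5.3}
$$

Taking $a=\dot r_t$, we obtain

$$
\mathbb E[\dot\eta_{t,i}F]=G_i\,\mathbb E[\dot\eta_{t-1,i}\,PF(\eta_{t-1})]+\lambda_i\,\mathbb E[r_t\dot r_t\,\partial_iF-\xi_t\dot r_t\eta_{t-1,i}F].
$$

Apply the induction hypothesis to $PF$ in the first term. Then substitute

$$
\partial_iPF(\eta_{t-1})=\mathbb E[\partial_iF-x_{t,i}\partial_{\xi_t}F\mid\mathcal F_{t-1}]=\mathbb E[\partial_iF-\xi_tx_{t,i}F\mid\mathcal F_{t-1}].
$$

This gives the two recursions. ∎

### 5.2 Smoothing and Reduction to One Scalar

Lemma 5.1 splits a perturbation into a shift $c_t$ and a change of variances $\lambda_ib_{t,i}$. We reserve the last $n$ steps of the burn-in to smooth both.

**Lemma 5.2 (Smoothing).** Let $n\ge10$, $f\in\mathcal C_1$ and $g=P^nf$. For every $h\in\mathcal H$, every bounded sequence $(a_i)$ and every $a\in\mathbb R$, at every point of $\mathcal H$,

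$$
|\langle h,\nabla g\rangle|^2\le C\|h\|_{(n)}^2,\qquad\text{where }\ \|h\|_{(n)}^2=\|h\|^2+\frac{\|h\|_{H^{-1}}^2}n,\tag{5.4}
$$

$$
\Big|\sum_i\lambda_ia_i\partial_i^2g\Big|^2\le C\Big(\sum_i\lambda_i^2a_i^2+\frac1{n^2}\sum_i(a_i-a)^2+\frac{a^2}n\Big).\tag{5.5}
$$

The constant $C$ is absolute.

The last term of (5.5) is the cost of changing the variances of all slow modes together. It is the only term that survives at order $s^{-1/2}$.

**Lemma 5.3 (Reduction to One Scalar).** Fix $\delta\in(0,1/4)$. Put $n=\lfloor\delta s\rfloor$ and $m=s-n$, and for $f\in\mathcal C_1$ define

$$
\beta_f=\sum_{i:\lambda_i\le1/s}\lambda_i\,\partial_i^2P^nf(\eta_m).
$$

Then $|\beta_f|\le C_\delta s^{-1/2}$ once $n\ge10$. For every $\kappa$-perturbation, $b_{t_0+j}$ converges in $L^2$ as $j\to\infty$ to a limit $b_\infty$ with

$$
\|b_\infty\|_2\le C,\qquad \mathbb Eb_\infty=\mathbb E[b_{t_0}+\langle Q\eta_{t_0},\dot\eta_{t_0}\rangle].\tag{5.6}
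$$

If $t_0\le s-2n$, then

$$
\mathbb E\langle\dot\eta_s,\nabla f(\eta_s)\rangle=\mathbb E[b_\infty\beta_f]+o(s^{-1/2}).\tag{5.7}
$$

For fixed $\kappa$ and $\delta$, these statements are uniform in $f$, in $t_0$, in the perturbation, and in $\eta_0$ ranging over a ball.

The factor $\beta_f$ is the same for every perturbation, so we never need to compute it. In Appendix B.1 we apply (5.7) once to a change of initialization, and once to perturbations of the data that represent $S_s-\mathbb ES_s$. Eliminating $\mathbb E\beta_f$ between the two relations gives (4.1).

## 6 Conclusion

In infinite-dimensional Gaussian regression, burn-in removes the size of the initial error from the law of SGD at the rate $s^{-1/2}$, whatever the spectrum. The head-to-tail transfer is a small term in the risk, but it is the leading term in total variation.

The results are asymptotic, and the proofs use Gaussian data and $\gamma\operatorname{tr}H\le c_0$. The constant is exact for the iterate and for the trajectory after burn-in. For the tail average we determine it only up to the factor $\sqrt{1+N/(5s)}$. That constant, and the exact rate for two starts of equal energy, remain open.

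## Appendix A: Moment Estimates and Proofs of the Key Lemmas

Constants are absolute in Lemma A.1, Lemma A.2(1), inequality (3.3) and Section A.2. Elsewhere they may depend on $\delta$, $\kappa$ and a bound on $\|\eta_0\|$.

**Additional Notation.** Let $\mathfrak B$ be the space of summable sequences $(a_j)_{j\ge0}$ with $ja_j\to0$, normed by $\sum_j|a_j|+\sup_j(j+1)|a_j|$. Finitely supported sequences are dense in it. Since $j+1\le(l+1)+(j-l+1)$, it is a Banach algebra under convolution.

Put $\ell_i(j)=(1+\lambda_ij)^{-2}$, so that $G_i^{2j}\le\ell_i(j)$. Each $\lambda_i\ell_i$ lies in $\mathfrak B$ and has norm at most $3$. For summable $\kappa\ge0$, therefore,

$$
\sum_i\kappa_i\lambda_i\ell_i\in\mathfrak B,\qquad\Big\|\sum_i\kappa_i\lambda_i\ell_i\Big\|_{\mathfrak B}\le3\sum_i\kappa_i.\tag{A.1}
$$

In particular,

$$
\sum_i(\lambda_i\wedge s^{-1})^2\le4\sum_i\lambda_i^2\ell_i(s)=o(1/s).\tag{A.2}
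$$

For a function $X$ of the data, $X^{[t]}$ is obtained by increasing every time index by $t$. A sequence $(X_t)$ is *asymptotically stationary in $L^p$* if $X_t^{[-t]}$ converges in $L^p$.

### A.1 Moments and the Loss Martingale

**Lemma A.1 (Coordinate Moments).** Let $p\in\{2,4,8\}$ and $\varsigma\in\{0,1\}$. Let $u_t=(I-x_tx_t^\top)u_{t-1}+\varsigma\xi_tx_t$, where $u_0$ is $\mathcal F_0$-measurable and $\|u_{0,i}\|_p^2\le\kappa_i$ for a bounded sequence $\kappa$. For a suitable absolute constant $C_1$, define

$$
\alpha_{t,i}=2G_i^{2t}\kappa_i+C_1\lambda_i\sum_{j=1}^tG_i^{2(t-j)}(\varsigma+e_{j-1}),\qquad e_t=\sum_i\lambda_i\alpha_{t,i}.\tag{A.3}
$$

Then $\|u_{t,i}\|_p^2\le\alpha_{t,i}\le C(\varsigma+\sup_l\kappa_l)$. If $\varsigma=0$, then $e_t\to0$. If in addition $\kappa$ is summable, then $e\in\mathfrak B$ and $\|e\|_{\mathfrak B}\le C\sum_i\kappa_i$.

*Proof.* The increment $u_{t,i}-G_iu_{t-1,i}$ is the conditionally centered version of $x_{t,i}(\varsigma\xi_t-\langle u_{t-1},x_t\rangle)$, a product of two conditionally Gaussian variables. By Minkowski's inequality, its squared $L^p$ norm is at most $C\lambda_i(\varsigma+\sum_l\lambda_l\|u_{t-1,l}\|_p^2)$. Unrolling and applying Lemma C.1 gives $\|u_{t,i}\|_p^2\le\alpha_{t,i}$ by induction.

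Summing (A.3) against $\lambda_i$ gives $e=e^0+k*(\varsigma+e)$, where

$$
e_t^0=2\sum_i\kappa_i\lambda_iG_i^{2t},\qquad k_j=C_1\mathbf 1\{j\ge1\}\sum_i\lambda_i^2G_i^{2(j-1)}.
$$

By (A.1), $\|k\|_{\mathfrak B}\le6C_1\operatorname{tr}H$. Choose $c_0$ so that this is at most $1/2$. Then $K=\sum_{l\ge0}k^{*l}$ has norm at most $2$ in $\mathfrak B$, and $e=K*(e^0+\varsigma\,k*1)$. The claims follow from $e^0_t\to0$, from (A.1), and from $\lambda_i\sum_jG_i^{2j}\le1$. ∎

In particular $\sup_{t,i}\|\eta_{t,i}\|_8\le C$, and hence $\sup_t\|r_t\|_8\le C$. We use these bounds without further mention.

For bounded diagonal $R$, let $\mathcal AR=\mathbb E[(I-xx^\top)R(I-xx^\top)]$. By Isserlis' formula this operator is diagonal, with

$$
(\mathcal AR)_i=(1-2\lambda_i+2\lambda_i^2)R_i+\lambda_i\operatorname{tr}(HR).
$$

The coefficients are nonnegative and $\mathcal AI\preceq I$, so $\|\mathcal AR\|\le\|R\|$.

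**Lemma A.2 (Loss Martingale).**

1. We have $\|\mathcal A^jH\|\le C/(j+1)$, and $\sum_{j\ge0}\mathcal A^jH=Q$ entrywise. Starting at $\eta_0$ instead of $0$ increases $\mathbb ES_t$ by $\sum_{j<t}\langle(\mathcal A^jH)\eta_0,\eta_0\rangle$.
2. For bounded diagonal $R$, $\operatorname{Var}\langle R\eta_t,\eta_t\rangle\le C\sum_{j<t}\sum_i\lambda_i(\mathcal A^jR)_i^2\le Ct\|R\|^2$.
3. The variables $D_t=r_t^2+\langle Q\eta_t,\eta_t\rangle-\langle Q\eta_{t-1},\eta_{t-1}\rangle-(1-\rho)^{-1}$ are martingale differences. Their sum $M_t=\sum_{u=1}^tD_u$ satisfies $\|S_t-\mathbb ES_t-M_t\|_2=o(\sqrt t)$.
4. The sequences $H^{1/2}\eta_t$ and $r_t$ are asymptotically stationary in $L^8$. The sequence $D_t$ is asymptotically stationary in $L^2$, with a limit $\bar D$ that does not depend on $\eta_0$. Moreover $V=\mathbb E\bar D^2$, and (3.3) holds.

*Proof.* (1) The entry $(\mathcal A^jH)_i$ equals $\mathbb E\|u_j\|_H^2$ for $\varsigma=0$ and $u_0=v_i$. Lemma A.1 gives the decay, and shows that $\tilde Q=\sum_j\mathcal A^jH$ is bounded. The equation $\tilde Q=H+\mathcal A\tilde Q$ reads $2G_i\tilde Q_i=1+\operatorname{tr}(H\tilde Q)$. It forces $1+\operatorname{tr}(H\tilde Q)=(1-\rho)^{-1}$ and $\tilde Q=Q$. The last claim follows from $\mathbb Er_t^2=1+\mathbb E\|\eta_{t-1}\|_H^2$ and

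$$
\mathbb E[\langle R\eta_t,\eta_t\rangle\mid\mathcal F_{t-1}]=\langle(\mathcal AR)\eta_{t-1},\eta_{t-1}\rangle+\operatorname{tr}(HR).\tag{A.4}
$$

(2) Put $R'=\mathcal A^{t-u}R$. By (A.4), the $u$-th Doob increment of $\langle R\eta_t,\eta_t\rangle$ is the conditionally centered version of $2r_u\langle R'\eta_{u-1},x_u\rangle+r_u^2\langle R'x_u,x_u\rangle$. Its second moment is at most $C\sum_i\lambda_i(R_i')^2$.

(3) The martingale property follows from (A.4) and $Q=H+\mathcal AQ$. The error $M_t-(S_t-\mathbb ES_t)$ is the centered version of $\langle Q\eta_t,\eta_t\rangle$. The operators $\mathcal A^jQ$ are uniformly bounded and tend to zero entrywise, so its variance is $o(t)$ by (2).

(4) The vector $\eta_t^{[-t]}$ is the state at time $0$ of a run started at time $-t$. Take two runs started at times $-t'\le-t$, possibly from different points. From time $-t$ on, their difference follows the recursion with $\varsigma=0$, and its initial coordinates are uniformly bounded in $L^8$. By Lemma A.1, its $H$-norm at time $0$ tends to zero in $L^8$ as $t\to\infty$.

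This proves the claim for $H^{1/2}\eta_t$, and hence for $r_t$ and $\langle Q\eta_{t-1},x_t\rangle$. The claim for $D_t$ follows from

$$
D_t=r_t^2(1+\langle Qx_t,x_t\rangle)+2r_t\langle Q\eta_{t-1},x_t\rangle-(1-\rho)^{-1}.
$$

Part (3) then gives $V=\mathbb E\bar D^2$.

Finally, take $\eta_0=0$ and write $D_t=\xi_t^2-1+D_t'$. The last display gives $\|D_t'\|_2^2\le C\operatorname{tr}H$ and $\mathbb E[D_t'(\xi_t^2-1)]=2\operatorname{tr}(HQ)\ge0$. Hence $2\le V\le2+C\operatorname{tr}H$. ∎

### A.2 Proof of Lemma 5.2

**Part 1: Identities for five steps.** Start at a fixed $\eta$ and write $r=(r_1,\dots,r_5)$. Let $L$ be the $5\times5$ matrix with $L_{tu}=\langle x_t,x_u\rangle\mathbf 1\{u<t\}$, and put $\tilde\xi_t=\xi_t-\langle\eta,x_t\rangle$. Then $\tilde\xi=(I+L)r$, and $\det(I+L)=1$.

We may therefore use $(x,r)$ as coordinates. With respect to $\mathcal N(0,H)^{\otimes5}\otimes dr$, their density is proportional to $\exp(-\frac12\sum_t\xi_t^2)$, where

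$$
\xi_t=r_t+\Big\langle\eta+\sum_{u<t}r_ux_u,\;x_t\Big\rangle,\qquad \eta_5=\eta+\sum_tr_tx_t.\tag{A.5}
$$

We have $\tilde\xi\sim\mathcal N(0,\tau^2I_5)$ with $\tau^2=1+\|\eta\|_H^2$, so $\tau/|\tilde\xi|$ has a bounded moment of order $9/2$. Also $|\tilde\xi|\le\|I+L\|\,|r|$, and every moment of $\|I+L\|$ is bounded. Hölder's inequality gives

$$
\big\|\tau/|r|\big\|_4\le C\quad\text{uniformly in }\eta.\tag{A.6}
$$

Put $\theta=r/|r|^2$, and define

$$
p=-\sum_t\xi_tx_t,\qquad p_i^{(2)}=p_i^2-\sum_tx_{t,i}^2,\qquad \zeta=\sum_t\xi_t\Big(\theta_t\eta_{t-1}+x_t\sum_{u<t}\theta_ur_u\Big),
$$

$$
\omega(h)=\sum_t\theta_t\sum_i\frac{h_ix_{t,i}}{\lambda_i}+\langle h,\zeta\rangle,\qquad \varpi=\frac{\langle\xi,\tilde\xi\rangle-3}{|r|^2}.
$$

Note that $|\theta_t|\,\|\eta_{t-1}\|_H\le\tau/|r|+\sum_u\|x_u\|_H$ and $|\varpi|\le|\xi|\,\|I+L\|/|r|+3/|r|^2$. By (A.6), uniformly in $\eta$,

$$
\|\langle p,h\rangle\|_2\le C\|h\|_H,\quad \|p_i^{(2)}\|_2\le C\lambda_i,\quad \|\omega(h)\|_2\le C\|h\|_{H^{-1}},\quad \mathbb E\|\zeta\|_H^2+\mathbb E\varpi^2\le C.\tag{A.7}
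$$

For $F\in\mathcal C$, evaluated at $\eta_5$ inside expectations, we claim that

$$
\nabla P^5F(\eta)=\mathbb E[\nabla F+pF],\qquad \partial_i^2P^5F(\eta)=\mathbb E[\partial_i^2F+2p_i\partial_iF+p_i^{(2)}F],\tag{A.8}
$$

$$
\mathbb E\langle h,\nabla F\rangle=\mathbb E[\omega(h)F]\qquad\text{if }\|h\|_{H^{-1}}<\infty,\tag{A.9}
$$

$$
\mathbb E\sum_i\lambda_i\partial_i^2F=\mathbb E[\varpi F+\langle H\zeta,\nabla F\rangle].\tag{A.10}
$$

For (A.8), differentiate in $\eta$ with $(x,r)$ fixed, using (A.5). This argument works for any number of steps.

For (A.9), fix $r$ and integrate by parts along the direction that moves each $x_t$ by $\theta_th$. This direction moves $\eta_5$ by $h$, and $\omega(h)$ is minus the derivative of the log-density along it. For finitely supported $h$ the computation is finite-dimensional. The general case follows from (A.7).

For (A.10), apply (A.9) to $\partial_iF$ with $h=\lambda_iv_i$, and sum over $i$. The result is $\mathbb E\langle\sum_t\theta_tx_t+H\zeta,\nabla F\rangle$. Its first part is $\mathbb E[\theta\cdot\nabla_rF]$. Now integrate by parts in $r\in\mathbb R^5$, using $\operatorname{div}\theta=3/|r|^2$ and $\theta\cdot\nabla_r\xi=\tilde\xi/|r|^2$. The boundary term on the sphere $|r|=\varepsilon$ is $O(\varepsilon^3)$ and vanishes in the limit.

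Taking $F=1$ shows that $p$, $p^{(2)}_i$, $\omega(h)$ and $\varpi$ have mean zero.

**Part 2: First derivatives.** Let $J=\lfloor n/10\rfloor$. Start the chain at the point under consideration. For $0\le j\le2J$ put

$$
g_j=P^{n-5j}f,\qquad X_j=g_j(\eta_{5j}),\qquad Y_j=\nabla g_j(\eta_{5j}).
$$

Martingales in this proof refer to the filtration $(\mathcal F_{5j})$. A subscript $j$ on $p$, $p^{(2)}$, $\omega$, $\zeta$ or $\varpi$ now refers to the $j$-th block of five steps. Since $X_j$ is a martingale bounded by $1$, any martingale differences $W_j$ satisfy

$$
\Big|\sum_j\mathbb E[W_jX_j]\Big|^2\le\sum_j\mathbb EW_j^2.\tag{A.11}
$$

For $\mathcal F_{5j}$-measurable vectors $h,h'$, identities (A.8) and (A.9) give

$$
\mathbb E\langle h,Y_j\rangle=\mathbb E\langle h',Y_{j+1}\rangle+\mathbb E[W_{j+1}X_{j+1}].\tag{A.12}
$$

Here $W_{j+1}=\langle p_{j+1},h\rangle+\omega_{j+1}(h-h')$ is a martingale difference with $\mathbb EW_{j+1}^2\le C\,\mathbb E(\|h\|_H^2+\|h-h'\|_{H^{-1}}^2)$.

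Taking $h'=0$ shows that any adapted vectors $u_0,\dots,u_J$ satisfy

$$
\Big|\sum_j\mathbb E\langle u_j,Y_j\rangle\Big|^2\le C\sum_j\mathbb E\|u_j\|_{H^{-1}}^2.\tag{A.13}
$$

If $u_0$ is deterministic and $u_1,\dots,u_J$ are martingale differences, we claim the stronger bound

$$
\Big|\sum_j\mathbb E\langle u_j,Y_j\rangle\Big|^2\le C\sum_j\mathbb E\|u_j\|_{(n)}^2.\tag{A.14}
$$

To prove it, set $\psi_{j,i}=(1-j/J)_+G_i^j$, and let $u_j=0$ for $j>J$. Define $h_{j,i}=\sum_{l\le j}\psi_{j-l,i}u_{l,i}$. Apply (A.12) with $h=h_j$ and $h'=h_{j+1}-u_{j+1}$. Since $h_{2J}=0$, the identities telescope to

$$
\sum_j\mathbb E\langle u_j,Y_j\rangle=\sum_j\mathbb E[W_jX_j].
$$

By orthogonality of the $u_l$,

$$
\sum_j\mathbb EW_j^2\le C\sum_{l,i}\mathbb Eu_{l,i}^2\sum_{j<J}\Big(\lambda_i\psi_{j,i}^2+\frac{(\psi_{j,i}-\psi_{j+1,i})^2}{\lambda_i}\Big).
$$

For $j<J$ we have

$$
\psi_{j,i}-\psi_{j+1,i}=\Big(\frac1J+\Big(1-\frac{j+1}J\Big)\lambda_i\Big)G_i^j,\qquad \sum_{j<J}\Big(\lambda_i+\frac1J\Big)G_i^{2j}\le2.\tag{A.15}
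$$

The inner sum is thus at most $C(1+1/(J\lambda_i))$. Together with (A.11), this proves (A.14). The case $u_0=h$ and $u_1=\dots=u_J=0$ is (5.4).

**Part 3: Second derivatives.** We may assume that the right side of (5.5) is finite. Put

$$
\Theta_j=\mathbb E\sum_i\lambda_ia_i\psi_{j,i}\,\partial_i^2g_j(\eta_{5j}).
$$

We must bound $\Theta_0$, and we know that $\Theta_J=0$. For $j<J$, write $a_i(\psi_{j,i}-\psi_{j+1,i})=a/J+\epsilon_{j,i}$. By (A.15),

$$
|\epsilon_{j,i}|\le G_i^j\Big(\lambda_i|a_i|+\frac{|a_i-a|}J\Big)+\frac{|a|}J(1\wedge J\lambda_i).
$$

Apply (A.8) to $g_j=P^5g_{j+1}$. Then use (A.10) on the part with coefficient $a/J$, and (A.9) on the part with coefficients $\epsilon_{j,i}$. This yields

$$
\Theta_j-\Theta_{j+1}=\mathbb E\langle u_{j+1},Y_{j+1}\rangle+\frac aJ\,\mathbb E\langle H\zeta_{j+1},Y_{j+1}\rangle+\mathbb E[W_{j+1}X_{j+1}],
$$

with the martingale differences

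$$
u_{j+1,i}=\lambda_i\big(\epsilon_{j,i}\,\omega_{j+1}(v_i)+2a_i\psi_{j,i}\,p_{j+1,i}\big),\qquad W_{j+1}=\frac aJ\varpi_{j+1}+\sum_i\lambda_ia_i\psi_{j,i}\,p^{(2)}_{j+1,i}.
$$

We sum over $j<J$ and bound the three resulting terms.

- By (A.7), (A.15) and $(\lambda+1/J)(1\wedge J\lambda)^2\le2\lambda$,
$$
\sum_j\mathbb E\|u_{j+1}\|_{(n)}^2\le C\sum_{j,i}\Big(\lambda_i+\frac1J\Big)\big(\epsilon_{j,i}^2+\lambda_i^2a_i^2G_i^{2j}\big)\le C\Big(\sum_i\lambda_i^2a_i^2+\sum_i\frac{(a_i-a)^2}{J^2}+\frac{a^2}J\Big).
$$
Thus (A.14) controls the first term.
- Since $\|H\zeta\|_{H^{-1}}=\|\zeta\|_H$, inequality (A.13) bounds the square of the second term by $Ca^2/J$.
- By (A.7) and Cauchy–Schwarz, $\mathbb EW_{j+1}^2\le Ca^2/J^2+C\sum_i\lambda_i^3a_i^2G_i^{2j}$. So (A.11) bounds the square of the third term by $C(a^2/J+\sum_i\lambda_i^2a_i^2)$.

This proves (5.5). ∎

### A.3 Proof of Lemma 5.3

The bound on $\beta_f$ follows from (A.2) and (5.5), with $a_i=\mathbf 1\{\lambda_i\le1/s\}$ and $a=1$.

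For the other claims, relabel time so that $t_0=0$. The coordinates of all the $\eta_j$ remain uniformly bounded in $L^8$. Put $\varrho_0=b_0$, and $\varrho_j=r_j\dot r_j$ for $j\ge1$. Then

$$
b_t=\sum_{j\le t}\varrho_j,\qquad b_{t,i}=\sum_{j\le t}G_i^{t-j}\varrho_j.
$$

**Part 1: Weighted sums.** Apply Lemma A.1 to $\dot\eta$, with $p=4$ and $\varsigma=0$. From the resulting $\alpha$ and $e$, define

$$
\nu_{0,i}=\kappa_i,\qquad \nu_{j,i}=\lambda_i(\alpha_{j-1,i}+e_{j-1})\quad(j\ge1),\qquad \bar\nu_j=\sum_i\nu_{j,i}.
$$

These numbers depend on the perturbation only through $\kappa$. Since $e_{j-1}\le\bar\nu_j\le2e_{j-1}$ for $j\ge1$, we have $\bar\nu\in\mathfrak B$.

For a deterministic finitely supported sequence $(a_j)$, let $R_j=\sum_{l>j}a_l\,\mathcal A^{l-j-1}H$. We claim that

$$
\Big\|\sum_ja_j\varrho_j\Big\|_2^2\le C\sum_{j,i}\nu_{j,i}\,(a_j^2+R_{j,i}^2).\tag{A.16}
$$

Because $R_{j-1}=a_jH+\mathcal AR_j$, the variables

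$$
d_j=a_j\varrho_j+\langle R_j\eta_j,\dot\eta_j\rangle-\langle R_{j-1}\eta_{j-1},\dot\eta_{j-1}\rangle\qquad(j\ge1)
$$

are martingale differences. They satisfy

$$
\sum_ja_j\varrho_j=a_0b_0+\langle R_0\eta_0,\dot\eta_0\rangle+\sum_{j\ge1}d_j.\tag{A.17}
$$

Each $d_j$ is the conditionally centered version of

$$
r_j\dot r_j\big(a_j+\langle R_jx_j,x_j\rangle\big)+r_j\langle R_j\dot\eta_{j-1},x_j\rangle+\dot r_j\langle R_j\eta_{j-1},x_j\rangle .
$$

Conditional Gaussian moments and Cauchy–Schwarz give

$$
\mathbb Ed_j^2\le C\Big(a_j^2e_{j-1}+\sum_i\lambda_iR_{j,i}^2(\alpha_{j-1,i}+e_{j-1})\Big).
$$

The first two terms on the right of (A.17) are bounded by (5.2). This proves (A.16).

**Part 2: Three choices of weights.** By Lemma A.2(1), we always have $\|R_j\|\le C\max_l|a_l|$.

First take $a_j=\mathbf 1\{t<j\le t'\}$. Then $0\le R_{j,i}\le\sum_{l\ge(t-j)_+}(\mathcal A^lH)_i$, which tends to zero as $t\to\infty$. The array $\nu$ is summable, so (A.16) and dominated convergence show that $b_t$ is Cauchy in $L^2$, with the stated uniformity. Taking $a_j=\mathbf 1\{j\le t\}$ in (A.16) and (A.17), and letting $t\to\infty$, gives (5.6).

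Next take $a_j=(1-G_i^{t-j})\mathbf 1\{j\le t\}$. This gives

$$
\|b_{t,i}-b_t\|_2\le C(1\wedge\lambda_it).\tag{A.18}
$$

Finally take $a_j=G_i^{t-j}\mathbf 1\{j\le t\}$. For $j<t$, split the sum defining $R_j$ at the midpoint of $[j,t]$. By Lemma A.2(1), the first half has norm at most $CG_i^{(t-j)/2}$, and the second at most $C/(\lambda_i(t-j))$. Also $\|R_j\|\le C$. Hence $a_j^2+\|R_j\|^2\le C\ell_i(t-j)$, and

$$
\|b_{t,i}\|_2^2\le C(\bar\nu*\ell_i)_t.\tag{A.19}
$$

**Part 3: The shift.** The increments in the recursion for $c_{t,i}$ are martingale differences, because of the factor $\xi_t$. By (A.19),

$$
\begin{aligned}
\|c_{t,i}\|_2^2&\le\lambda_i\kappa_iG_i^{2t}+C\lambda_i^2\sum_{j=1}^tG_i^{2(t-j)}\big(\bar\nu_j+\lambda_i(\bar\nu*\ell_i)_{j-1}\big)\\
&\le\lambda_i\kappa_i\ell_i(t)+C\lambda_i^2(\bar\nu*\ell_i)_t .
\end{aligned}
$$

The second step uses $(\bar\nu*\ell_i)_{j-1}\le(1+\lambda_i(t-j+1))^2(\bar\nu*\ell_i)_t$ and $\sum_{h\ge0}\lambda_iG_i^{2h}(1+\lambda_i(h+1))^2\le C$.

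Summed over $i$, this bound is a sequence in $\mathfrak B$, by (A.1) and the algebra property. Divided by $\lambda_i$ and then summed, it tends to zero by dominated convergence. Therefore

$$
\mathbb E\|c_t\|^2+\sum_i\lambda_i^2\|b_{t,i}\|_2^2=o(1/t),\qquad \mathbb E\|c_t\|_{H^{-1}}^2=o(1).\tag{A.20}
$$

**Part 4: Conclusion.** Return to the original time labels, so that $n\le m-t_0\le s$. Let $g=P^nf$. The chain rule, followed by Lemma 5.1 with $F=\partial_ig$, gives

$$
\mathbb E\langle\dot\eta_s,\nabla f(\eta_s)\rangle=\mathbb E\langle\dot\eta_m,\nabla g(\eta_m)\rangle=\mathbb E\langle c_m,\nabla g(\eta_m)\rangle+\mathbb E\sum_i\lambda_ia_i\partial_i^2g(\eta_m)+\mathbb E[b_m\beta_f],
$$

where $a_i=b_{m,i}-b_m\mathbf 1\{\lambda_i\le1/s\}$.

The first term is $o(s^{-1/2})$ by (5.4) and (A.20). For the second, apply (5.5) pathwise with $a=0$. By (A.18), $\|a_i\|_2\le C(1\wedge\lambda_is)$. Then (A.2) and (A.20) give

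$$
\mathbb E\sum_i(\lambda_i^2+n^{-2})a_i^2=o(1/s).
$$

In the third term, replacing $b_m$ by $b_\infty$ costs $o(s^{-1/2})$. This proves (5.7). ∎

## Appendix B: Proofs of the Main Results

### B.1 Proof of Theorem 4.1

Put $\Delta=w_0'-w_0$.

**Part 1: The dichotomy.** Suppose $A_d=\sum_{i\le d}\Delta_i^2/\lambda_i\to\infty$, and let $h^{(d)}=A_d^{-1}\sum_{i\le d}\Delta_iv_i/\lambda_i$. Then $\langle h^{(d)},\Delta\rangle=1$ and $\mathbb E\langle h^{(d)},x_t\rangle^2=1/A_d$. By (3.1), $\langle h^{(d)},\bar w_{s:s+N}-w_0\rangle$ tends in probability to $0$ for one start and to $1$ for the other. The laws are therefore singular.

Now suppose $\|\Delta\|_{H^{-1}}<\infty$. As in (A.5), the law of $(x_t,r_t)_{1\le t<s+N}$ is equivalent to the law under which the $r_t$ are i.i.d. standard Gaussians independent of the features. Under that law and given $r$, the output (3.1) is distributed as $\mathcal N(w_0,\sum_tq_t^2r_t^2\,H)$. Equivalence follows from Lemma C.2.

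In the rest of the proof, all error terms are uniform over $f\in\mathcal C_1$.

**Part 2: Perturbations of the data.** Let $\mathcal K=\{\Phi\in L^2(\mathcal F_0):\mathbb E[\Phi\mid\mathcal F_{-1}]=0\}$. Consider finite products of Hermite polynomials in the variables $\xi_t$ and $z_{t,i}$ with $t\le0$. Those having positive degree in some variable of time $0$ form an orthogonal basis of $\mathcal K$.

Fix such a product $\Phi$, and let $\upsilon$ be a time-$0$ variable in which it has positive degree. Then $\Phi=\upsilon\Psi-\partial_\upsilon\Psi$ for a polynomial $\Psi$. For $t\ge1$, let a dot denote $\Psi^{[t]}$ times the derivative in $\upsilon^{[t]}$. Gaussian integration by parts gives

$$
\mathbb E[\Phi^{[t]}f(\eta_s)]=\mathbb E\langle\dot\eta_s,\nabla f(\eta_s)\rangle\qquad(s\ge t).
$$

Here $\dot\eta_t=\dot r_tx_t+r_t\dot x_t$, where

$$
(\dot r_t,\dot x_t)=\begin{cases}(\Psi^{[t]},\,0)&\text{if }\upsilon=\xi_0,\\ \sqrt{\lambda_l}\,\Psi^{[t]}\,(-\eta_{t-1,l},\,v_l)&\text{if }\upsilon=z_{0,l}.\end{cases}
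$$

By (5.3) with $a=\dot r_t$, condition (5.1) holds at time $t$ with $b_t=r_t\dot r_t$ and

$$
c_{t,i}=r_t\dot x_{t,i}+\lambda_i\big(\partial_{x_{t,i}}\dot r_t-\eta_{t-1,i}(\dot r_t\xi_t-\partial_{\xi_t}\dot r_t)\big).
$$

To check (5.2), note that $\dot r_t$ and its derivatives are bounded in $L^6$, uniformly in $t$. The terms $\dot x_{t,i}$ and $\partial_{x_{t,i}}\dot r_t$ vanish outside a fixed finite set of indices $i$. Also,

$$
\langle R\eta_t,\dot\eta_t\rangle=\dot r_t\langle R\eta_{t-1},x_t\rangle+r_t\dot r_t\langle Rx_t,x_t\rangle+r_t\langle R\eta_t,\dot x_t\rangle.
$$

Hölder's inequality now gives (5.2) with $\kappa_i=C_\Phi\lambda_i$, where $C_\Phi$ does not depend on $t$.

Write $b_\infty^{(t)}$ for the limit that Lemma 5.3 attaches to this perturbation, and put $s'=s-2n$. Uniformly over $1\le t\le s'$,

$$
\mathbb E[\Phi^{[t]}f(\eta_s)]=\mathbb E[b_\infty^{(t)}\beta_f]+o(s^{-1/2})=O(s^{-1/2}).\tag{B.1}
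$$

By (5.6), another integration by parts, and $\mathbb E[\Phi^{[t]}\mid\mathcal F_{t-1}]=0$,

$$
\mathbb Eb_\infty^{(t)}=\tfrac12\,\mathbb E\big[\Phi^{[t]}(r_t^2+\langle Q\eta_t,\eta_t\rangle)\big]=\tfrac12\,\mathbb E[\Phi^{[t]}D_t]\longrightarrow\tfrac12\,\mathbb E[\Phi\bar D].
$$

For fixed $j$, the variable $\dot r_{t+j}$ is a linear combination of $1$, $\eta_{t-1,l}$ and $r_t$. Its coefficients are time shifts of fixed random variables with all moments finite. By Lemma A.2(4), the partial sum $\sum_{u=t}^{t+j}r_u\dot r_u$ is asymptotically stationary in $L^2$ as a sequence in $t$. These partial sums converge uniformly in $t$, so $b_\infty^{(t)}$ is asymptotically stationary as well.

Average (B.1) over $t$, and use Lemma C.3(1) together with $|\beta_f|\le C_\delta s^{-1/2}$. This gives

$$
\frac1{s'}\,\mathbb E\Big[f(\eta_s)\sum_{t=1}^{s'}\Phi^{[t]}\Big]=\tfrac12\,\mathbb E[\Phi\bar D]\;\mathbb E\beta_f+o(s^{-1/2}).
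$$

For any $\Phi\in\mathcal K$, the shifts $\Phi^{[t]}$ are orthogonal. Both main terms are therefore linear in $\Phi$ and bounded by $C\|\Phi\|_2s^{-1/2}$. By density, the relation holds for every $\Phi\in\mathcal K$.

Take $\Phi=\bar D$. The martingale differences $D_t-\bar D^{[t]}$ tend to zero in $L^2$, so their sum is $o(\sqrt s)$ in $L^2$. Hence

$$
\frac1{s'}\,\mathbb E[M_{s'}f(\eta_s)]=\frac V2\,\mathbb E\beta_f+o(s^{-1/2}).\tag{B.2}
$$

**Part 3: Perturbation of the initialization.** Apply Lemma 5.3 to $(\Delta,\Delta,0)$. Its limit $b_\infty$ has mean $\langle Q\eta_0,\Delta\rangle$ and depends only on data at positive times. So $b_\infty-\mathbb Eb_\infty$ is an $L^2$ limit of finite linear combinations of the basis elements $\Phi^{[t]}$ with $t\ge1$.

The variable $\sqrt s\,\beta_f/C_\delta$ is a function in $\mathcal C_1$ evaluated at $\eta_m$. Applying (B.1) at horizon $m$ shows that $\mathbb E[\Phi^{[t]}\beta_f]=O(1/s)$ for each fixed $\Phi$ and $t$. By approximation, $\operatorname{Cov}(b_\infty,\beta_f)=o(s^{-1/2})$. Thus

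$$
\langle\Delta,\nabla P^sf(\eta_0)\rangle=\langle Q\eta_0,\Delta\rangle\,\mathbb E\beta_f+o(s^{-1/2}).\tag{B.3}
$$

Eliminate $\mathbb E\beta_f$ between (B.2) and (B.3). We have $\|M_{s'}/s'-M_s/s\|_2\le C\sqrt{\delta/s}$, with $C$ independent of $\delta$. Letting $s\to\infty$ and then $\delta\to0$ gives

$$
\langle\Delta,\nabla P^sf(\eta_0)\rangle=\frac{2\langle Q\eta_0,\Delta\rangle}{Vs}\,\mathbb E[M_sf(\eta_s)]+o(s^{-1/2}).\tag{B.4}
$$

**Part 4: Integration.** For $\vartheta\in[0,1]$, let $\mu^\vartheta$ be the law of $\eta_s$ started from $\eta_0+\vartheta\Delta$. Relation (B.4) holds at each of these starts. Its left side and its main term are $O(s^{-1/2})$ uniformly in $\vartheta$, by Lemma 5.3 and $\|M_s\|_2\le C\sqrt s$. In particular, $\mathrm{TV}(\mu^\vartheta,\mu^0)=O(s^{-1/2})$.

Let $F_s(\eta)=\mathsf S(w^*+\eta)-\mathbb ES_s$, with the expectation taken at $\vartheta=0$. By (3.2) and Lemma A.2(1) and (3), we have $\|M_s-F_s(\eta_s)\|_2=o(\sqrt s)$ for each $\vartheta$. By Cauchy–Schwarz,

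$$
\Big|\int fF_s\,d(\mu^\vartheta-\mu^0)\Big|^2\le2\,\mathrm{TV}(\mu^\vartheta,\mu^0)\int F_s^2\,d(\mu^\vartheta+\mu^0)=o(s).
$$

The expectation in (B.4) may therefore be replaced by $\int fF_s\,d\mu^0$, for every $\vartheta$. Integrating over $\vartheta$ with dominated convergence gives

$$
\int f\,d(\mu^1-\mu^0)=\frac{\mathcal E(w_0')-\mathcal E(w_0)}{Vs}\int fF_s\,d\mu^0+o(s^{-1/2}).
$$

Taking the supremum of the error over $f\in\mathcal C_1$ proves (4.1).

Finally, $S_s-\mathbb ES_s=\sum_{t=1}^s\bar D^{[t]}+o(\sqrt s)$ in $L^2$. Lemma C.3(2) and uniform integrability give $\mathbb E|S_s-\mathbb ES_s|\sim\sqrt{2Vs/\pi}$. Since $\mathrm{TV}(\mu_s,\mu_s')=\frac12\mathbb E|d\mu_s'/d\mu_s-1|$, this proves (4.2). ∎

### B.2 Proof of Theorem 4.2 and Corollary 4.3

*Proof of Theorem 4.2.* The conditional law of $\bar w_{s:s+N}$ given $w_s$ is the same for both starts. The upper bound therefore follows from (4.2).

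For the lower bound, it suffices to consider subsequences along which $N/s\to a<\infty$. Let $\bar S=\sum_tq_t^2r_t^2$, and put $\phi=\operatorname{sign}(\bar S-\mathbb E\bar S)$, with the expectation taken for the start $w_0$. By (3.2), $\phi$ is the same function of the output for both starts. Testing (4.1) against $\mathbb E[\phi\mid w_s]$ gives

$$
2\,\mathrm{TV}(\bar\mu_{s,N},\bar\mu_{s,N}')\ge\frac{|\mathcal E(w_0)-\mathcal E(w_0')|}{Vs}\,\mathbb E[(S_s-\mathbb ES_s)\phi]-o(s^{-1/2}).
$$

The variable $\bar S$ is a convex combination of $S_s,\dots,S_{s+N-1}$. By Lemma A.2, $\bar S-\mathbb E\bar S=\sum_tq_t^2\bar D^{[t]}+o(\sqrt s)$ in $L^2$. Also, $q_t=1$ for $t\le s$, and $\sum_tq_t^4=s+N/5+O(1)$.

By Lemma C.3(2), the pair $(S_s-\mathbb ES_s,\,\bar S-\mathbb E\bar S)/\sqrt{Vs}$ converges in law to a centered Gaussian pair with variances $1$ and $1+a/5$, and covariance $1$. By uniform integrability,

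$$
\mathbb E[(S_s-\mathbb ES_s)\phi]\sim\sqrt{\frac{2Vs}{\pi(1+a/5)}}.
$$

Substituting this gives the lower bound. ∎

*Proof of Corollary 4.3.* By the Markov property, $\mathrm{TV}(\mu_s,\mu_s')$ is nonincreasing in $s$. Inverting (4.2) gives the limit. The second expression follows from (3.3) and $\mathcal E(w_0)=(1+O(\gamma\operatorname{tr}H))\|w_0-w^*\|^2/(2\gamma)$. ∎

### B.3 Proof of Propositions 4.4 and 4.5

*Proof of Proposition 4.4.* (1) Let $f\in\mathcal C_1$ depend on the first $d$ coordinates only. By (B.3), integrated along the segment between the two starts, it suffices to show that $\beta_f=o(s^{-1/2})$ uniformly.

The indices $i\le d$ contribute $o(s^{-1/2})$ to $\beta_f$. This follows from (5.5) with $a=0$, from (A.2), and from $d/n^2=o(1/s)$.

Let $\mathcal I=\{i>d:\lambda_i\le1/s\}$. For these indices $\partial_if=0$. The $n$-step version of (A.8) gives $\sum_{i\in\mathcal I}\lambda_i\partial_i^2P^nf=\mathbb E[Wf(\eta_n)]$, where

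$$
W=\sum_{t,u=1}^n\big(\xi_t\xi_u-\mathbf 1\{t=u\}\big)\sum_{i\in\mathcal I}\lambda_ix_{t,i}x_{u,i}.
$$

Conditioning on the features and using (A.2), we find

$$
\mathbb EW^2\le6n\Big(\sum_{i\in\mathcal I}\lambda_i^2\Big)^2+2n^2\sum_{i\in\mathcal I}\lambda_i^4=o(1/s).
$$

(2) The upper bound follows from (4.2). For the lower bound, let $\mathcal I=\{i:d/2<i\le d\}$. For large $s$ we have $\eta_{0,i}=0$ on $\mathcal I$, so (A.3) gives

$$
\|\eta_{t,i}\|_4^2\le C\lambda_it.\tag{B.5}
$$

Put $\hat S=|\mathcal I|^{-1}\sum_{i\in\mathcal I}\eta_{s,i}^2/\lambda_i$. Then $\hat S-S_s=\sum_{t=1}^sZ_t$, where

$$
Z_t=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\Big(r_t^2(z_{t,i}^2-1)+2r_tz_{t,i}\frac{\eta_{t-1,i}}{\sqrt{\lambda_i}}\Big),\qquad \mathbb E[Z_t\mid\mathcal F_{t-1}]=-\frac2{|\mathcal I|}\sum_{i\in\mathcal I}G_i\eta_{t-1,i}^2.
$$

By (B.5), $\mathbb EZ_t^2\le Cs/d$. By Lemma A.2(2), each conditional mean has standard deviation at most $C\sqrt s/d$. So the standard deviation of $\hat S-S_s$ is at most

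$$
C\big(s/\sqrt d+s^{3/2}/d\big)=o(\sqrt s).
$$

Testing (4.1) against $\operatorname{sign}(\hat S-\mathbb E\hat S)$ now gives the lower bound.

(3) Supply the $d$-dimensional run with unused feature coordinates for $i>d$. In both models, the first $d$ coordinates of $w_s$ are the same function of $(x_t,r_t)_{t\le s}$. Given $x_t$ and the past, $r_t$ is Gaussian with variance $1$ in both models, and the means differ by $\sum_{i>d}\eta_{t-1,i}x_{t,i}$.

The hypothesis forces $d\to\infty$, so (B.5) eventually holds for all $i>d$. By the chain rule, the relative entropy of the full model with respect to the truncated one is

$$
\frac12\sum_{t=1}^s\sum_{i>d}\lambda_i\,\mathbb E\eta_{t-1,i}^2\le Cs^2\sum_{i>d}\lambda_i^2=o(1/s).
$$

By Pinsker's inequality, truncation changes the law for each start by $o(s^{-1/2})$ in total variation. ∎

*Proof of Proposition 4.5.* Both laws are Gaussian with the same covariance. The squared Mahalanobis distance between their means is

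$$
\frac1s\sum_i\frac{\Delta_i^2}{\lambda_i}\cdot\frac{s\,G_i^{2s}}{\sum_{j<s}G_i^{2j}}.
$$

The last ratio is at most $1$, and for each $i$ it tends to zero exponentially fast. Dominated convergence and Pinsker's inequality give both claims. ∎

## Appendix C: Auxiliary Lemmas

**Lemma C.1 (Burkholder, 1973, combined with Minkowski's inequality).** For $p\ge2$, real martingale differences satisfy $\|\sum_jd_j\|_p^2\le C_p\sum_j\|d_j\|_p^2$, where $C_p$ depends only on $p$.

**Lemma C.2 (Cameron–Martin; see Bogachev, 1998, Section 2.4).** If $a>0$ and $\|w-w'\|_{H^{-1}}<\infty$, then $\mathcal N(w,aH)$ and $\mathcal N(w',aH)$ are equivalent.

**Lemma C.3 (Limit Theorems for Stationary Sequences).** Let $X$ be a square-integrable function of a two-sided i.i.d. sequence.

1. (Mean ergodic theorem.) The averages $s^{-1}\sum_{t=1}^sX^{[t]}$ converge to $\mathbb EX$ in $L^2$.
2. (Billingsley, 1968, Theorem 23.1.) If $X$ is $\mathcal F_0$-measurable and $\mathbb E[X\mid\mathcal F_{-1}]=0$, then on bounded intervals the process $u\mapsto s^{-1/2}\sum_{1\le t\le us}X^{[t]}$ converges in law to $\|X\|_2$ times a standard Brownian motion.
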